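# Iterated Revision of Logic Programs under the Darwiche–Pearl Postulates Is Irreversible

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what happens when a logic program is revised many times. Schwind and Inoue split a rational revision policy for logic programs into a propositional part and a part specific to SE interpretations. The latter ranges over a Boolean lattice, with a *skeptical* bottom and a *brave* top. We characterize the Darwiche–Pearl (DP) postulates, stated on SE models, for consistent generalized, disjunctive and normal programs over a finite alphabet of at least two atoms. It turns out that a revision can never move down the lattice. Hence an interpretation that has once been an answer set is an answer set of every later belief of which it is a model. After one fixed finite sequence of inputs, every DP agent is brave forever: its answer sets are just its classical models. For generalized programs, dropping any one of the first three DP postulates allows this to be avoided. We also determine which propositional DP operators extend to each class of programs. All extend to generalized programs, but Darwiche and Pearl's own operator extends to neither disjunctive nor normal ones. Finally, among intermediate logics, every DP agent can be driven to believe excluded middle permanently exactly when the logic proves weak excluded middle.

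## 1 Introduction

A logic program that represents an agent's beliefs must be revised as information arrives. Delgrande et al. (2013) transferred the AGM postulates (Alchourrón et al. 1985) to programs by means of SE models (Turner 2003). Schwind and Inoue (2016) then described the resulting operators through two structures. A preorder chooses the classical models of the revised program. A selection map then chooses the SE models that accompany them, and so decides which of them are answer sets.

The selection maps form a Boolean lattice. Schwind and Inoue argued that both of its extremes behave badly. The top, or brave, map turns every chosen classical model into an answer set, so that rules no longer have to justify anything. They suggested that a good policy lies between the extremes.

Their analysis concerns one revision. We ask whether an agent that keeps revising can *stay* between the extremes. The standard requirements on repeated revision are the four postulates of Darwiche and Pearl (1997), which are known to be compatible with AGM revision in a general framework covering logic programs (Delgrande et al. 2018). We show that under these postulates no agent can stay there on all inputs. Over a finite alphabet of at least two atoms, with consistent beliefs and inputs, our results are as follows.

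- **(i)** We characterize the DP postulates for generalized, disjunctive and normal programs. In each case the selection map can only move up the lattice.
- **(ii)** A fixed sequence of inputs takes every DP agent to the top. Under random inputs in which each fact has probability bounded away from zero, answer sets and classical models almost surely coincide from some point on.
- **(iii)** We give an exact criterion for a propositional DP operator to extend to each class of programs. Unlike in the one-step case, some do not extend.
- **(iv)** We identify the intermediate logics in which irreversibility, and the collapse to classical logic, are unavoidable.

Sections 2 and 3 give background on propositional logic and on logic programs. Section 4 contains the characterization and a comparison with earlier work. Section 5 studies the motion in the lattice. Section 6 treats extensions to disjunctive and normal programs, and Section 7 treats intermediate logics. Section 8 concludes. All proofs are in the appendix.

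## 2 Iterated revision in propositional logic

### 2.1 Formal preliminaries

Fix a finite set $\mathcal A$ of $n\ge2$ atoms. Interpretations are subsets of $\mathcal A$, and $\Omega$ is the set of all of them. We write $pq$ for $\{p,q\}$. For a total preorder $\le$, we write $<$ for its strict part and $\simeq$ for its ties.

An *epistemic space* is a nonempty set of states together with a map $B$ giving the belief held in each state (Schwind et al. 2022). Beliefs and inputs are consistent throughout. A state is *reachable* from another if a finite, possibly empty, sequence of revisions leads to it.

### 2.2 Propositional DP operators

We identify propositional beliefs and inputs with nonempty subsets of $\Omega$. We use the semantic form of the postulates given by the representation theorems of Darwiche and Pearl (1997).

**Definition 1 (Propositional DP operator).** An operator $\circ$ on an epistemic space is a *propositional DP operator* if each state $s$ has a total preorder $\le_s$ on $\Omega$ such that $B(s)=\min(\Omega,\le_s)$ and $B(s\circ E)=\min(E,\le_s)$, and such that, writing $\le$ for $\le_s$ and $\le'$ for $\le_{s\circ E}$:

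- **(CR1)** $\le$ and $\le'$ agree on $E$;
- **(CR2)** $\le$ and $\le'$ agree on $\Omega\setminus E$;
- **(CR3)** if $Y\in E$, $Z\notin E$ and $Y<Z$, then $Y<'Z$;
- **(CR4)** if $Y\in E$, $Z\notin E$ and $Y\le Z$, then $Y\le'Z$.

Darwiche and Pearl's own example, adapted from Spohn (1988), acts on *rankings*, i.e., maps $\kappa:\Omega\to\mathbb N$ with minimum $0$:
$$(\kappa\bullet E)(Y)=\begin{cases}\kappa(Y)-\min_{Z\in E}\kappa(Z)&\text{if }Y\in E,\\ \kappa(Y)+1&\text{otherwise.}\end{cases}$$

**Example 1.** Let $\mathcal A=\{p,q\}$ and list ranks in the order $\emptyset,p,q,pq$. From $(0,0,0,0)$, the inputs $p$, $\neg p$, $q\to p$ and $p\vee q$ give in turn
$$(1,0,1,0),\quad(0,1,0,1),\quad(0,1,1,1),\quad(1,0,0,0).$$
The last input alone would have produced the same final state. The first three have left no trace.

## 3 Iterated revision in logic programming

### 3.1 Preliminaries on logic programs

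A *generalized logic program* (GLP) is a finite set of rules
$$a_1;\dots;a_k;{\sim}b_1;\dots;{\sim}b_l\leftarrow c_1,\dots,c_m,{\sim}d_1,\dots,{\sim}d_j .$$
It is *disjunctive* (a DLP) if $l=0$ in every rule, and *normal* (an NLP) if moreover $k\le1$. An empty head is written $\bot$ and an empty body $\top$. The letter $\mathcal C$ denotes any of these three classes, and $mod(P)$ is the set of classical models of $P$.

The reduct $P^Y$ keeps the rules with all $b_i\in Y$ and all $d_i\notin Y$, and deletes their negated atoms. A pair $(X,Y)$ with $X\subseteq Y$ is an *SE model* of $P$ if $Y\models P$ and $X\models P^Y$. We write $SE(P)$ for the set of SE models, and put
$$P[Y]=\{X\mid (X,Y)\in SE(P)\}.$$
The *answer sets* of $P$ are the $Y$ with $P[Y]=\{Y\}$. They form the set $AS(P)$.

Inclusion and equality of sets of SE models are written $\subseteq_s$ and $\equiv_s$. The expansion $P+Q=P\cup Q$ has SE models $SE(P)\cap SE(Q)$. It is consistent, i.e., has an SE model, exactly when $P$ and $Q$ share a classical model.

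**Theorem 1 (Eiter et al. 2005; Cabalar and Ferraris 2007; see Schwind and Inoue 2016, Section 6).** *A set $S$ of pairs $(X,Y)$ with $X\subseteq Y$ is the set of SE models of*

- *a GLP iff $(X,Y)\in S$ implies $(Y,Y)\in S$;*
- *a DLP iff in addition $S$ is complete: $(X,Y),(Z,Z)\in S$ and $Y\subseteq Z$ imply $(X,Z)\in S$;*
- *an NLP iff, in addition to both, $(X,Z),(X',Z)\in S$ implies $(X\cap X',Z)\in S$.*

We use the following programs, where $\emptyset\neq E\subseteq\Omega$.

- $\mathsf{con}(E)$ is a set of constraints whose classical models are $E$. Thus $\mathsf{con}(E)[Y]=2^Y$ for $Y\in E$.
- $\mathsf{fact}(Y)=\{p\leftarrow\top\mid p\in Y\}\cup\{\bot\leftarrow p\mid p\notin Y\}$. Its only SE model is $(Y,Y)$.
- $\mathsf{lp}_{\mathcal C}(E)$ is the $\subseteq_s$-least program of $\mathcal C$ whose classical models are $E$. For $Y\in E$, the set $\mathsf{lp}_{\mathcal C}(E)[Y]$ is $\{Y\}$ for GLPs, $E\cap2^Y$ for DLPs, and the closure of $E\cap 2^Y$ under intersection for NLPs.

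### 3.2 Iterated program revision operators

Consider an epistemic space whose beliefs are programs of $\mathcal C$. Let $\star$ map a state $\Psi$ and a consistent $Q\in\mathcal C$ to a state $\Psi\star Q$. States are arbitrary objects, and may record the whole history of inputs, including their syntax.

**Definition 2 (Iterated revision operator).** We call $\star$ an *iterated $\mathcal C$ revision operator* if, for all states $\Psi$ and consistent $Q,R\in\mathcal C$, it satisfies the one-step postulates

- **(RA1)** $B(\Psi\star Q)\subseteq_sQ$;
- **(RA2)** if $B(\Psi)+Q$ is consistent, then $B(\Psi\star Q)\equiv_sB(\Psi)+Q$;
- **(RA3)** $B(\Psi\star Q)$ is consistent;
- **(RA4)** if $Q\equiv_sR$, then $B(\Psi\star Q)\equiv_sB(\Psi\star R)$;
- **(RA5–6)** if $B(\Psi\star Q)+R$ is consistent, then $B(\Psi\star(Q+R))\equiv_sB(\Psi\star Q)+R$;

and the DP postulates

- **(C1)** if $Q\subseteq_sR$, then $B(\Psi\star R\star Q)\equiv_sB(\Psi\star Q)$;
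- **(C2)** if $Q+R$ is inconsistent, then $B(\Psi\star R\star Q)\equiv_sB(\Psi\star Q)$;
- **(C3)** if $B(\Psi\star Q)\subseteq_sR$, then $B(\Psi\star R\star Q)\subseteq_sR$;
- **(C4)** if $B(\Psi\star Q)+R$ is consistent, so is $B(\Psi\star R\star Q)+R$.

**Definition 3 (Selection map).** A *selection map* $f$ assigns to each $Y\in\Omega$ a set $f(Y)$ with $Y\in f(Y)\subseteq2^Y$. We write $f\preceq g$ if $g(Y)\subseteq f(Y)$ for all $Y$.

This is the Boolean lattice of Schwind and Inoue. Its bottom $f(Y)=2^Y$ is *skeptical* and its top $f(Y)=\{Y\}$ is *brave*. We need their decomposition state by state, with no condition linking different states, so the appendix includes a short proof of this version.

**Theorem 2 (after Schwind and Inoue 2016).** *An operator $\star$ satisfies the one-step postulates iff each state $\Psi$ has a total preorder $\le_\Psi$ on $\Omega$ and a selection map $f_\Psi$ such that, for all inputs $Q$,*
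$$SE(B(\Psi))=\{(X,Y)\mid Y\in\min(\Omega,\le_\Psi),\ X\in f_\Psi(Y)\},\tag{1}$$
$$SE(B(\Psi\star Q))=\{(X,Y)\in SE(Q)\mid Y\in\min(mod(Q),\le_\Psi),\ X\in f_\Psi(Y)\}.\tag{2}$$
*The pair $(\le_\Psi,f_\Psi)$ is unique.*

A state is called skeptical or brave when its selection map is.

## 4 Characterization of iterated revision operators

### 4.1 Characterization result

When discussing a step from $\Psi$ to $\Psi\star R$, we write $(\le,f)$ and $(\le',f')$ for the pairs of these two states. We also put $E=mod(R)$ and $M=\min(E,\le)$.

**Proposition 1.** *Let $\star$ satisfy the one-step postulates for $\mathcal C$. It satisfies (C1)–(C4) iff the following hold at every step.*

- **(a)** *(CR1), (CR2) and (CR4) hold. For GLPs, (CR3) holds. For DLPs and NLPs, (CR3) holds except possibly for pairs $Y,Z$ with $Z\in f(Y)\setminus R[Y]$.*
- **(b)** *If $Y\notin E$, then $f'(Y)=f(Y)$.*
- **(c)** *If $Y\in E$, then $f(Y)\cap R[Y]\subseteq f'(Y)\subseteq f(Y)$.*

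The two parts of a state thus evolve very differently. A classical interpretation that has been demoted can be promoted again, by an input of which it is the only model. A pair $(X,Y)$ with $X\subsetneq Y$ has no such route, because every program that admits it also admits $(Y,Y)$. Once $X$ leaves $f(Y)$, it cannot return.

**Example 2.** Let $\mathcal A=\{p,q\}$. An agent believes the empty program and receives $p\leftarrow\top$. Then $f(p)=\{p\}$, and by (b) and (c) this holds forever. Whatever its operator and its later inputs, its belief will never be strongly equivalent to $\{q\leftarrow{\sim}p\}$ or to $\{p\leftarrow q\}$. Indeed, $p$ is a model of both programs and an answer set of neither.

### 4.2 Comparison with earlier work

The closest results are the decomposition of Schwind and Inoue (2016), on which we build, and the work of Delgrande et al. (2018). The latter formulate iterated revision for very general logics and establish that the DP postulates are compatible with their approach. Proposition 1 describes all operators satisfying the postulates for programs, and this is what allows conclusions about long runs. We have not found those conclusions in the literature.

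Eiter et al. (2002) test iteration postulates against update semantics based on causal rejection. Slota and Leite (2014) show that single updates based on SE models conflict with the combination of support and fact update. The obstruction found here needs no such rule-level requirement. It arises from the semantic postulates alone.

Liberatore (2025) proposes judging propositional operators by the states they can reach. He shows, among other things, that natural, lexicographic and restrained revision cannot create ties. We adopt his point of view, but our restrictions apply to every operator satisfying the postulates.

## 5 Iterated revision in the Boolean lattice

A *run* is a sequence of states $\Psi_t=\Psi_{t-1}\star R_t$, starting from any $\Psi_0$. We write $P_t=B(\Psi_t)$ and $f_t=f_{\Psi_t}$.

**Proposition 2.** *The following hold for runs of any iterated GLP, DLP or NLP revision operator.*

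1. *$f_0\preceq f_1\preceq f_2\preceq\cdots$. In particular, $AS(P_t)\cap mod(P_u)\subseteq AS(P_u)$ whenever $t\le u$.*
2. *For all but at most $3^n-2^n$ values of $t\ge1$,*
$$P_t\equiv_sB\bigl(\Psi_{t-1}\star\mathsf{con}(mod(R_t))\bigr).$$
3. *Suppose $\mathsf{fact}(Y)$ occurs among $R_1,\dots,R_t$ for each nonempty $Y$. Then for all $u\ge t$, the state $\Psi_u$ is brave and $AS(P_u)=mod(P_u)$. For DLPs and NLPs, the models of $P_u$ are also pairwise incomparable under inclusion.*
4. *Suppose the inputs are random and that, conditionally on the past, each program $\{p\leftarrow\top\}$ has probability at least $\varepsilon>0$ at every step. Then the expected number of $t$ with $AS(P_t)\ne mod(P_t)$ is at most $n2^{n-1}/\varepsilon$. In particular, this number is almost surely finite.*

Item 2 assumes nothing about the inputs. Apart from boundedly many occasions in its whole life, the agent responds to a program exactly as it would to integrity constraints with the same classical models.

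The sequence in item 3 is exponentially long. The collapse is much faster under the independence postulate of Jin and Thielscher (2007) and Booth and Meyer (2006):

- **(Ind)** if $B(\Psi\star Q)+R$ is consistent, then $B(\Psi\star R\star Q)\subseteq_sR$.

**Proposition 3.** *Let $\star$ be an iterated $\mathcal C$ revision operator satisfying (Ind). Once each of the $n$ programs $\{p\leftarrow\top\}$ has occurred as an input, the state is brave. From a skeptical state, the least number of revisions needed to reach a brave state is exactly*
$$1\ \text{ for GLPs},\qquad\lceil\log_2(n+1)\rceil\ \text{ for DLPs},\qquad n\ \text{ for NLPs}.$$
*Each class has such an operator with skeptical states.*

We next show that, for GLPs, the lattice describes the obstruction exactly.

**Definition 4 (Ranking-based operator).** The states of $\star_\bullet$ are the pairs $(\kappa,f)$ of a ranking and a selection map, with beliefs given by (1). We set $(\kappa,f)\star_\bullet R=(\kappa\bullet E,f')$, where $f'(Y)=f(Y)\cap R[Y]$ for $Y\in M$, and $f'(Y)=f(Y)$ otherwise.

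**Proposition 4.**

1. *The operator $\star_\bullet$ is an iterated GLP revision operator. If $\kappa'$ is not identically zero, then $(\kappa',g)$ is reachable from $(\kappa,f)$ iff $f\preceq g$.*
2. *For each $i\in\{1,2,3\}$, some GLP operator satisfies all postulates of Definition 2 except (C$i$) and has the following property. From any state, every consistent GLP $P$ with $mod(P)\ne\Omega$ can become the belief, up to $\equiv_s$.*

So, for nonzero rankings, the classes of mutually reachable states of $\star_\bullet$, ordered by reachability, form precisely the lattice of Schwind and Inoue. The restriction $mod(P)\ne\Omega$ is unavoidable, since (RA1) and (RA2) already prevent a return to a classically tautological belief.

**Example 3.** We replay Example 1 with $\star_\bullet$, starting from the zero ranking and the skeptical map. The inputs are
$$\{p\leftarrow\top\},\quad\{\bot\leftarrow p\},\quad\{p\leftarrow q\},\quad\{q\leftarrow{\sim}p\}.$$
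The final SE models are $(p,p)$, $(q,q)$, $(p,pq)$ and $(pq,pq)$. These are the SE models of
$$\{\,q\leftarrow{\sim}p,\quad p;{\sim}p\leftarrow\top\,\}.$$
The fact $p$ was withdrawn at the second step, but it survives as a choice rule.

## 6 The case of disjunctive and normal programs

For a single step, every rational propositional operator extends to all three classes, by means of the skeptical map (Schwind and Inoue 2016). Example 3 suggests that iteration is different: its inputs are NLPs, but its final belief is not strongly equivalent to any DLP.

**Definition 5 (Extension).** An iterated $\mathcal C$ revision operator $\star$ *extends* a propositional DP operator $\circ$ if there is a surjection $\pi$ from the states of $\star$ onto those of $\circ$ such that
$$mod(B(\Psi))=B(\pi(\Psi))\quad\text{and}\quad\pi(\Psi\star R)=\pi(\Psi)\circ mod(R).$$

An extension may keep any amount of extra information in its states.

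**Definition 6 (Future ties).** For a state $s$ of $\circ$, consider the pairs $X\subseteq Y$ such that $X\simeq_uY$ in some state $u$ reachable from $s$. Let $\trianglelefteq_s$ be the transitive closure of this reflexive relation.

**Proposition 5.** *Let $\circ$ be a propositional DP operator.*

1. *It extends to GLPs.*
2. *It extends to DLPs iff, for all states $s$ and inputs $E$, there are no $Y\notin E$ and $Z\in B(s\circ E)$ with $Y\trianglelefteq_{s\circ E}Z$.*
3. *It extends to NLPs iff the following holds whenever $s$ is reachable from a state $t$, for every input $E$: if $Y\notin E$, $Z\in B(s\circ E)$ and $X\trianglelefteq_tY\trianglelefteq_{s\circ E}Z$, then $X\in\mathsf{lp}_{\rm NLP}(E)[Z]$.*

The criterion is simple for operators that act directly on preorders. Say that $\circ$ *creates a tie* between $Y$ and $Z$ if $Y\not\simeq_sZ$ and $Y\simeq_{s\circ E}Z$ for some $s$ and $E$.

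**Corollary 1.**

1. *If $\circ$ creates no tie between interpretations comparable under inclusion, it extends to DLPs and to NLPs.*
2. *Suppose the states of $\circ$ are all the total preorders on $\Omega$, with ${\le_s}=s$. Then $\circ$ extends to DLPs iff it creates no such tie. If $\circ$ also commutes with all permutations of $\Omega$, then it extends to DLPs iff it extends to NLPs iff it creates no tie at all.*
3. *The operator $\bullet$ extends to neither DLPs nor NLPs.*

In particular, natural revision (Boutilier 1996), lexicographic revision (Nayak 1994) and restrained revision (Booth and Meyer 2006) extend to both classes. Among permutation-invariant DP operators on preorders, their inability to create ties is exactly what an extension requires.

## 7 The case of intermediate logics

SE models are the models of the logic HT of here-and-there (Lifschitz et al. 2001; Turner 2003). One might hope to avoid the collapse by stating the postulates in a weaker logic.

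An *intermediate logic* $L$ lies between intuitionistic and classical propositional logic, both included, and is closed under modus ponens and substitution. Adding $\neg a\vee\neg\neg a$ to intuitionistic logic gives KC. Adding $a\vee(a\to b)\vee\neg b$ gives HT, whose only consistent proper extension is classical logic. KC is the weakest intermediate logic that captures strong equivalence of programs. See de Jongh and Hendriks (2003) for these facts.

An *iterated $L$ revision operator* is defined as in Definition 2, with $L$-consistent formulae over $\mathcal A$ in place of programs, $\wedge$ in place of $+$, and $\vdash_L$ in place of $\subseteq_s$. Let $\chi_Y$ be the conjunction of the literals true in $Y$.

**Definition 7 (Collapsing and irreversible operators).** An iterated $L$ revision operator is

- *collapsing* if every state can reach a state $\Psi$ such that $B(\Theta)\vdash_Lp\vee\neg p$ for all $p\in\mathcal A$ and all $\Theta$ reachable from $\Psi$;
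- *irreversible* if $B(\Theta)\wedge\neg\neg B(\Psi)\vdash_LB(\Psi)$ whenever $\Theta$ is reachable from $\Psi$.

Irreversibility says that accepting the classical content of an earlier belief commits the agent to the whole of it. Both properties are trivial in classical logic.

**Proposition 6.** *Let $L$ be an intermediate logic.*

1. *Every iterated $L$ revision operator is collapsing iff $L\supseteq\mathrm{KC}$. In that case any sequence of inputs containing every $\chi_Y$ causes the collapse.*
2. *Every iterated $L$ revision operator is irreversible iff $L\supseteq\mathrm{HT}$.*

Hence no intermediate logic that captures strong equivalence avoids the collapse.

## 8 Conclusion

For one revision, a position in the lattice of Schwind and Inoue is a design choice. Under the DP postulates it also records the agent's history, and it moves in one direction only. No additional postulate can therefore exclude brave states while remaining consistent with Definition 2. For disjunctive and normal programs, the same mechanism restricts even the propositional part of the operator.

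Proposition 4 indicates where a remedy for GLPs may be found. One of the operators in its proof resets $f(Y)$ whenever an input contradicts $Y$. It acts as $\bullet$ on classical models and gives up (C2) only on first components of SE models. Which weakenings of this kind are reasonable for normal programs remains open.

## Appendix: Proofs of propositions

**Proof of Theorem 2.** *(Only if part)* Fix $\Psi$ and let $E_1=\Omega$. While $E_i\ne\emptyset$, put
$$P_i=B(\Psi\star\mathsf{con}(E_i)),\qquad L_i=mod(P_i),\qquad E_{i+1}=E_i\setminus L_i.$$
By (RA1) and (RA3), the $L_i$ partition $\Omega$. Let $\le_\Psi$ have levels $L_1<L_2<\cdots$, and put $f_\Psi(Y)=P_i[Y]$ for $Y\in L_i$. By (RA2), $P_1\equiv_sB(\Psi)$, which is (1).

Given $Q$, take the least $i$ such that $L_i$ meets $mod(Q)$. Then $Q\equiv_s\mathsf{con}(E_i)+Q$, and $P_i+Q$ is consistent. By (RA4) and (RA5–6), $B(\Psi\star Q)\equiv_sP_i+Q$, which is (2).

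*(If part)* (RA1), (RA3) and (RA4) are immediate. If $\min(F,\le)$ meets $G$, then $\min(F\cap G,\le)=\min(F,\le)\cap G$. This gives (RA5–6), and also (RA2) by taking $F=\Omega$.

Uniqueness follows by applying (2) to the programs $\mathsf{con}(\{Y,Z\})$. ∎

The remaining proofs use four remarks.

**Remark 1.** Comparing (1) for $\Psi\star R$ with (2) for $\Psi$ gives
$$\min(\Omega,\le')=M\quad\text{and}\quad f'(Y)=f(Y)\cap R[Y]\ \text{ for }Y\in M.\tag{3}$$
Conversely, suppose beliefs are defined by (1), belong to $\mathcal C$, and all steps satisfy (3). Then (2) holds, and hence so do the one-step postulates.

**Remark 2.** For DLPs and NLPs, $Y\subseteq Z$ and $Y\simeq_\Psi Z$ imply $f_\Psi(Y)\subseteq f_\Psi(Z)$. This is Schwind and Inoue's condition (f). It follows from (2) and the completeness of $B(\Psi\star\mathsf{con}(\{Y,Z\}))$.

**Remark 3.** Assume (CR1), (CR2) and (CR4). For nonempty $F\subseteq\Omega$, let $N=\min(F,\le)$ and $N'=\min(F,\le')$.

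- If $F\subseteq E$ or $F\cap E=\emptyset$, then $N'=N$, by (CR1) or (CR2).
- We have $N\cap E\subseteq N'$, by (CR1) and (CR4).
- If $N\subseteq E$ and (CR3) holds for all $Y\in N$ and $Z\in F\setminus E$, then $N'=N$. Indeed $N\subseteq N'$, and each member of $F\setminus N$ stays strictly above $N$ by (CR1) or (CR3).

**Remark 4.** Under $\bullet$, every nonzero ranking $\kappa'$ is reachable from every ranking. If some interpretation other than $Y$ has rank $0$, the input $\Omega\setminus\{Y\}$ raises $Y$ by one and changes nothing else.

Choose $W$ with $\kappa'(W)\ge1$. Revise by $\{W\}$, raise all other interpretations to a common rank, and revise by $\Omega\setminus\{W\}$. Now $W$ has rank $1$ and all others have rank $0$. Keeping a zero of $\kappa'$ at rank $0$, raise each other interpretation to its rank in $\kappa'$.

**Proof of Proposition 1.** *(Only if part)* For $X\subsetneq Y$, let $T$ have exactly the SE models $(X,Y)$ and $(Y,Y)$. By Theorem 1, $T$ can be taken to be an NLP. By (2), $(X,Y)$ is an SE model of $B(\Psi\star T)$ iff $X\in f(Y)$, and of $B(\Psi\star R\star T)$ iff $X\in f'(Y)$.

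- If $Y\notin E$, then $T+R$ is inconsistent. By (C2), $X\in f(Y)$ iff $X\in f'(Y)$.
- If $X\in R[Y]$, then $T\subseteq_sR$. By (C1), $X\in f(Y)$ iff $X\in f'(Y)$.
- Suppose $Y\in E$, $X\notin R[Y]$ and $X\notin f(Y)$. The only SE model of $B(\Psi\star T)$ is $(Y,Y)$, so $B(\Psi\star T)\subseteq_sR$. By (C3), $X\notin f'(Y)$.

These three cases give (b) and (c).

For (CR1), apply (C1) to $R+\mathsf{con}(\{Y,Z\})$. For (CR2) and (CR4), apply (C2) and (C4) to $\mathsf{con}(\{Y,Z\})$.

For (CR3), let $Y\in E$, $Z\notin E$ and $Y<Z$, and put $Q=\mathsf{lp}_{\mathcal C}(\{Y,Z\})$. The SE models of $B(\Psi\star Q)$ are the $(X,Y)$ with $X\in Q[Y]\cap f(Y)$. Here $Q[Y]=\{Y\}$ for GLPs, and $Q[Y]\subseteq\{Y,Z\}$ otherwise. Outside the stated exception we thus have $B(\Psi\star Q)\subseteq_sR$. By (C3), $Z$ is not a model of $B(\Psi\star R\star Q)$, so $Y<'Z$.

*(If part)* Apply Remark 3 with $F=mod(Q)$. Its first item gives (C1), using (c), and (C2), using (b). Its second item gives (C4).

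For (C3), assume $B(\Psi\star Q)\subseteq_sR$, so that $N\subseteq E$. Suppose some $Y\in N$ and $Z\in F\setminus E$ fell under the exception in (a). Then $Z\subseteq Y$, and $(Z,Y)\in SE(Q)$ by completeness. So $(Z,Y)$ would be an SE model of $B(\Psi\star Q)$ but not of $R$, a contradiction. The third item of Remark 3 now gives $N'=N$. By (c),
$$B(\Psi\star R\star Q)\subseteq_sB(\Psi\star Q)\subseteq_sR.\qquad∎$$

**Proof of Proposition 2.** *Item 1.* The chain follows from Proposition 1(b) and (c). By (1), a model $Y$ of $P_t$ is an answer set iff $f_t(Y)=\{Y\}$, and this equality persists.

*Item 2.* If the equivalence fails at step $t$, then by (2) there are $Y\in M$ and $X\in f_{t-1}(Y)\setminus R_t[Y]$. By (3), $X\notin f_t(Y)$. There are $3^n-2^n$ pairs $X\subsetneq Y$, and by item 1 each is removed at most once.

*Item 3.* By (3), the input $\mathsf{fact}(Y)$ sets $f(Y)=\{Y\}$, which persists. Also $f(\emptyset)=\{\emptyset\}$ always. For DLPs and NLPs, Remark 2 shows that a brave state ties no $Y\subsetneq Z$.

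*Item 4.* For $p\in Y$, call $t$ *bad for $(p,Y)$* if $P_t$ has an SE model $(X,Y)$ with $p\notin X$. Every $t$ with $AS(P_t)\neq mod(P_t)$ is bad for some pair.

Suppose $t$ is bad for $(p,Y)$ and $R_{t+1}=\{p\leftarrow\top\}$. Then $Y\in M$, so by (3) all members of $f_{t+1}(Y)$ contain $p$. By item 1, no later time is bad for $(p,Y)$. Hence the probability of more than $k$ such bad times is at most $(1-\varepsilon)^k$, and their expected number is at most $1/\varepsilon$. Summing over the $n2^{n-1}$ pairs gives the bound. ∎

**Proof of Proposition 3.** For $Y\in E$, apply (Ind) to $Q=\mathsf{con}(\{Y\})$. This gives $f'(Y)\subseteq R[Y]$, so $f'(Y)=f(Y)\cap R[Y]$ by Proposition 1. Consequently the following condition suffices for $R_1,\dots,R_k$ to lead to a brave state, and is necessary if the initial state is skeptical:
$$\text{for all }X\subsetneq Z\text{ there is }i\text{ with }Z\models R_i\text{ and }X\notin R_i[Z].\tag{4}$$
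The $n$ facts satisfy (4): take $p\in Z\setminus X$. For GLPs, the single program $\mathsf{lp}_{\rm GLP}(\Omega)$ does.

*DLPs.* Let $c(Z)=\{i\mid Z\models R_i\}$. By completeness, (4) implies $c(Z)\not\subseteq c(X)$ for $X\subsetneq Z$. So $c$ is injective on a chain of $n+1$ interpretations, and $2^k\ge n+1$.

Conversely, for $1\le i\le\lceil\log_2(n+1)\rceil$, let $E_i$ consist of the $Z$ for which the $i$-th binary digit of $|Z|$ is $1$. If $X\subsetneq Z$, some $E_i$ contains $Z$ but not $X$. So the programs $\mathsf{lp}_{\rm DLP}(E_i)$ satisfy (4).

*NLPs.* Assume (4) and let $Z_n=\mathcal A$. Given $Z_j$ of size $j\ge1$, choose $i_j$ with $Z_j\models R_{i_j}$ and $\emptyset\notin R_{i_j}[Z_j]$. The family $R_{i_j}[Z_j]$ is closed under intersection, so all its members share an atom $p$. Put $Z_{j-1}=Z_j\setminus\{p\}$. By completeness, no subset of $Z_{j-1}$ is a model of $R_{i_j}$. Thus $i_n,\dots,i_1$ are distinct and $k\ge n$.

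*Existence.* Take as states all pairs $(\le,f)$ that satisfy the implication of Remark 2 and have every $f(Y)$ closed under intersection. Their beliefs, defined by (1), are NLPs. For the DLP operator omit the second requirement, and for the GLP operator omit both.

Revise $\le$ lexicographically: put $E$ strictly below its complement and keep the order within each part. Put $f'(Y)=f(Y)\cap R[Y]$ on $E$ and $f'(Y)=f(Y)$ elsewhere. Every tie of $\le'$ is a tie of $\le$ within one part, so the requirements are preserved, by Theorem 1 applied to $R$. Remark 1 and Proposition 1 give Definition 2. Finally, if $Q$ has a model in $E$, all its $\le'$-minimal models lie in $E$, which gives (Ind). ∎

**Proof of Proposition 4.** *Item 1.* The postulates follow from Remark 1 and Proposition 1. The condition $f\preceq g$ is necessary by Proposition 2.

Suppose it holds. For each $Y$ in turn, revise by a GLP whose SE models are the $(X,Y)$ with $X\in g(Y)$. The selection map becomes $g$. By Remark 4, inputs of the form $\mathsf{con}(E)$ then lead to $\kappa'$, and they leave $g$ unchanged.

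*Item 2.* Keep the states of $\star_\bullet$, its action on rankings, and the value of $f'$ on $M$. Elsewhere define $f'(Y)$ as follows.

| dropped postulate | $Y\in E\setminus M$ | $Y\notin E$ |
|---|---|---|
| (C1) | $R[Y]$ | $f(Y)$ |
| (C2) | $f(Y)$ | $2^Y$ |
| (C3) | $f(Y)\cup(2^Y\setminus R[Y])$ | $f(Y)$ |

Remark 1 gives the one-step postulates, and Remark 3 gives (C4). By (2) and Remark 3:

- (C1) holds if $f'(Y)\cap R[Y]=f(Y)\cap R[Y]$ on $E$, as in rows 2 and 3;
- (C2) holds if $f'=f$ outside $E$, as in rows 1 and 3;
- (C3) holds if $f'(Y)\subseteq f(Y)\cup R[Y]$ on $E$, as in rows 1 and 2.

Fix $W\in\Omega$ and revise by $\mathsf{con}(\{W\})$. In row 1, follow this by the empty program. In row 3, follow it by a GLP whose SE models are all pairs $(Y,Y)$ and all pairs $(X,W)$ with $X\subseteq W$. In each of the three rows, $f(W)$ is unchanged and now $f(Y)=2^Y$ for $Y\ne W$. Repeating the procedure with a different $W$ gives a skeptical state.

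Inputs $\mathsf{con}(E)$ keep the state skeptical. By Remark 4, they can lead to a ranking whose zero set is $mod(P)$. Revising by $P$ then gives the belief $P$. By Proposition 2(3), the operator must violate the dropped postulate. ∎

**Proof of Proposition 5.** For item 1, take all pairs $(s,f)$ as states, revise $s$ by $\circ$, and revise $f$ as in Definition 4. Remark 1 and Proposition 1 apply.

For $\mathcal C\in\{\mathrm{DLP},\mathrm{NLP}\}$, we show that $\circ$ extends to $\mathcal C$ iff the following holds whenever $s$ is reachable from $t$:
$$Y\notin E,\quad Z\in B(s\circ E),\quad X\trianglelefteq_tY\trianglelefteq_{s\circ E}Z\quad\Longrightarrow\quad X\in\mathsf{lp}_{\mathcal C}(E)[Z].\tag{5}$$
For NLPs this is item 3. For DLPs the conclusion fails when $X=Y$, so (5) is equivalent to the condition of item 2.

*(Only if part)* Let $\star$ extend $\circ$ through $\pi$. Revising by $\mathsf{con}(\{Y,Z\})$ shows that ${\le_\Psi}={\le_{\pi(\Psi)}}$. By Proposition 1, inputs $\mathsf{con}(E)$ never change the selection map. So each state reachable from $\pi(\Psi)$ is the image of a state with selection map $f_\Psi$. Remark 2 then gives
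$$X\trianglelefteq_{\pi(\Psi)}Y\quad\Longrightarrow\quad f_\Psi(X)\subseteq f_\Psi(Y).\tag{6}$$

Assume the premises of (5), and choose $\Theta$ with $\pi(\Theta)=t$. By (6), $X\in f_\Theta(Y)$. Choose $\Psi$ with $\pi(\Psi)=s$ and $f_\Psi=f_\Theta$, and revise it by $R=\mathsf{lp}_{\mathcal C}(E)$. Since $Y\notin E$, we still have $X\in f'(Y)$. By (6) and (3), $f'(Y)\subseteq f'(Z)\subseteq R[Z]$.

*(If part)* Let $g_t(Y)$ be $\{X\mid X\trianglelefteq_tY\}$ for DLPs, and the closure of this set under intersection for NLPs. Take as states the pairs $(s,f)$ such that:

- (α) $X\trianglelefteq_sY$ implies $f(X)\subseteq f(Y)$;
- (β) for NLPs, every $f(Y)$ is closed under intersection;
- (γ) $s$ is reachable from some $t$ such that $f(Y)\subseteq g_t(Y)$ for all $Y$.

Each $(s,g_s)$ is a state, so the first projection is surjective. By (α), (β) and Theorem 1, equation (1) defines a belief in $\mathcal C$. On input $R$, put $s'=s\circ E$ and
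$$f'(Y)=\{X\in f(Y)\mid X\in R[Z]\text{ for all }Z\in M\text{ with }Y\trianglelefteq_{s'}Z\}.$$

Suppose $Y\in E$. Completeness gives $R[Y]\subseteq R[Z]$ for each such $Z$, which proves Proposition 1(c). If $Y\in M$, then $Z=Y$ is among them, which proves (3).

Suppose $Y\notin E$, and take $t$ as in (γ). For each such $Z$, condition (5) and the closure of $\mathsf{lp}_{\rm NLP}(E)[Z]$ under intersection give
$$f(Y)\subseteq g_t(Y)\subseteq\mathsf{lp}_{\mathcal C}(E)[Z]\subseteq R[Z].$$
So $f'(Y)=f(Y)$, which is Proposition 1(b). In particular, $f'$ is a selection map.

Conditions (β) and (γ) are clearly preserved. For (α), let $X\trianglelefteq_{s'}Y$. Then $X\trianglelefteq_sY$, so $f(X)\subseteq f(Y)$. Moreover, every $Z$ that restricts $f'(Y)$ also restricts $f'(X)$, by transitivity. Thus $(s',f')$ is a state, and Remark 1 and Proposition 1 finish the proof. ∎

**Proof of Corollary 1.** *Item 1.* Under the hypothesis, $Y\trianglelefteq_sZ$ implies $Y\simeq_sZ$. So $Y\trianglelefteq_{s\circ E}Z$ and $Z\in B(s\circ E)$ force $Y\in B(s\circ E)\subseteq E$. Hence (5) holds vacuously.

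*Item 2.* Suppose a tie between $Y\subsetneq Z$ is created from a preorder with levels $L_1<\dots<L_k$. Starting from the flat preorder, revise by $L_k,L_{k-1},\dots,L_1$. (Liberatore (2025) uses such single-class revisions for natural revision.)

By (CR1) and (CR2), the members of each $L_i$ stay tied throughout. The input $L_i$ therefore makes $L_i$ the least level and preserves the order of the rest. So the sequence ends in the given preorder.

Let $E$ be the level containing $Z$, and $s$ the state just before this input. Then $Y\notin E$, $Z\in B(s\circ E)$ and $Y\trianglelefteq_{s\circ E}Z$. So $\circ$ does not extend to DLPs.

If $\circ$ commutes with permutations and creates any tie, it creates one between $Y=\emptyset$ and $Z=\{p\}$. With $E$ as above, $\mathsf{lp}_{\mathcal C}(E)[Z]=\{Z\}$. So (5) fails for both classes, with $X=Y$ and $t=s$. Item 1 gives the converse implications.

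*Item 3.* Let $s=t$ be the zero ranking, $E=\{W\mid p\in W\}$, $X=Y=\emptyset$ and $Z=\{p\}$. Since $n\ge2$, some nonzero ranking ties $Y$ and $Z$. By Remark 4, $Y\trianglelefteq_{s\bullet E}Z$. Again (5) fails for both classes. ∎

**Proof of Proposition 6.** Entailment and equivalence are those of $L$. We use two standard facts (see Chagrov and Zakharyaschev 1997).

- By Glivenko's theorem, $\varphi\vdash\neg\psi$ iff this entailment holds classically. In particular, $L$-consistency is classical consistency.
- For $\varphi$ over $\mathcal A$, we have $\chi_Y\vdash\varphi$ if $Y\models\varphi$, and $\chi_Y\vdash\neg\varphi$ otherwise.

Put $\nu_F=\neg\neg\bigvee_{Y\in F}\chi_Y$. Then $\varphi\vdash\nu_F$ iff $mod(\varphi)\subseteq F$.

*(If part of item 1)* Fix $Y$ and let $\nu=\neg\neg\chi_Y$. Call $\Psi$ *settled* if $B(\Psi\star\nu)\equiv\chi_Y$. After the input $\chi_Y$ the belief is equivalent to $\chi_Y$, so the state is settled by (RA2).

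Let $\Psi$ be settled and let $\rho$ be an input. If $Y\not\models\rho$, then $\Psi\star\rho$ is settled by (C2). If $Y\models\rho$, then $\chi_Y\vdash\rho$, so $B(\Psi\star\rho\star\nu)\vdash\rho$ by (C3). As in Lehmann et al. (1998), (RA5–6) and (C1) now give
$$B(\Psi\star\rho\star\nu)\equiv B(\Psi\star\rho\star(\nu\wedge\rho))\equiv B(\Psi\star(\nu\wedge\rho))\equiv\chi_Y .$$
So being settled persists. In a settled state, $B(\Psi)\wedge\nu$ is inconsistent or, by (RA2), equivalent to $\chi_Y$.

Once every $\chi_Y$ has been an input, all beliefs therefore entail $\neg\neg\chi_Y\to\chi_Y$ for all $Y$. KC proves $\bigwedge_p(\neg p\vee\neg\neg p)$, and hence $\bigvee_Y\neg\neg\chi_Y$. So these beliefs entail $\bigvee_Y\chi_Y$, and with it each $p\vee\neg p$.

*(If part of item 2)* The classical case is trivial. In HT, formulae and GLPs define the same sets of SE models (Cabalar and Ferraris 2007), so the proofs of Theorem 2 and Proposition 1 apply unchanged. An SE model $(X,Y)$ of $B(\Theta)\wedge\neg\neg B(\Psi)$ has $Y\models B(\Psi)$ and $X\in f_\Theta(Y)\subseteq f_\Psi(Y)$. By (1), it is an SE model of $B(\Psi)$.

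*(An operator for the converse directions)* The states are the pairs $(\kappa,h)$, where $\kappa$ is a ranking and $h$ is a classical tautology over $\mathcal A$. The belief is $h\wedge\nu_{\kappa^{-1}(0)}$. On input $\rho$, let $M$ be the set of its $\kappa$-minimal models. The new state is $(\kappa\bullet mod(\rho),h')$, where
$$h'=\bigl((\rho\vee\neg\rho)\to h\bigr)\wedge\bigl((h\to\rho)\to\rho\bigr)\wedge(\nu_M\to\rho).$$
This is again a classical tautology. The formula $h$ entails its first two conjuncts, and each of $\rho$ and $\neg\rho$ entails the third. Hence
$$h'\wedge\rho\equiv h\wedge\rho,\qquad h'\wedge\neg\rho\equiv h\wedge\neg\rho.\tag{7}$$
Together with the third conjunct, this gives
$$B((\kappa,h)\star\rho)\equiv h\wedge\rho\wedge\nu_M.\tag{8}$$

The one-step postulates follow from (8) as in Theorem 2, using $\rho\wedge\nu_F\equiv\rho\wedge\nu_{F\cap mod(\rho)}$. Postulates (C1), (C2) and (C4) follow from (7), (8) and Remark 3.

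For (C3), let $N$ be the set of $\kappa$-minimal models of an input $\sigma$, and suppose $h\wedge\sigma\wedge\nu_N\vdash\rho$. Then $N\subseteq mod(\rho)$, so $N'=N$ by Remark 3. Also $\sigma\wedge\nu_N\vdash h\to\rho$. The second conjunct of $h'$ gives $h'\wedge\sigma\wedge\nu_N\vdash\rho$, as required.

If $\rho$ is a negation, the last two conjuncts of $h'$ are theorems by Glivenko's theorem. In that case $h'\equiv(\rho\vee\neg\rho)\to h$, and $h\vdash h'$.

*(Only if part of item 1)* Let
$$\delta=(\neg\neg p\to p)\wedge\bigwedge_{r\ne p}\neg r.$$
From any state, revise by $\neg p$. We have $\delta\wedge\neg p\vdash\chi_\emptyset\vdash h$ and $\delta\wedge\neg\neg p\vdash\chi_{\{p\}}\vdash h$. Thus $\delta\vdash h'$.

By Remark 4, inputs $\nu_F$ then lead to a ranking with zero set $\{\emptyset,\{p\}\}$. These inputs are negations, so they only weaken $h'$. Hence every state can reach a state $\Theta$ with $\delta\vdash B(\Theta)$.

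If the operator is collapsing, it follows that $\delta\vdash p\vee\neg p$. Substitute $\neg a$ for $p$ and $\bot$ for the other atoms. Then $\delta$ becomes an intuitionistic theorem, so $L$ proves $\neg a\vee\neg\neg a$.

*(Only if part of item 2)* Assume the operator is irreversible. First take $\Psi$ with $h=p\vee\neg p$ and zero set $\{\emptyset,\{p\}\}$. For $\Theta$ as above,
$$\delta\vdash B(\Theta)\wedge\neg\neg B(\Psi)\vdash p\vee\neg p.$$
So $L\supseteq\mathrm{KC}$.

Next let $Y=\{p,q\}$ and
$$\nu=\nu_{\{Y\}}\equiv\neg\neg p\wedge\neg\neg q\wedge\bigwedge_{r\ne p,q}\neg r.$$
Take $\Psi$ with $h=p\vee\neg p$ and zero set $\{Y\}$, so that $B(\Psi)\equiv\nu\wedge p$. Revise by $\neg\nu$, then by $\rho=q\vee\neg q$, then by $\nu$. Let $h_1$ and $h_2$ be the tautologies obtained after the first two steps.

By (7), $h_1\wedge\nu\equiv p\wedge\nu$. After the first step $Y$ has rank $1$, so $Y\notin M$ at the second. Under the assumption $\nu$, the formulae $h_1$, $\rho$, $\neg\rho$ and $\nu_M$ are thus equivalent to $p$, $q$, $\bot$ and $\bot$ respectively. By (8), the final belief is
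$$h_2\wedge\nu\equiv\nu\wedge(q\to p)\wedge((p\to q)\to q).$$
It entails $\neg\neg B(\Psi)$, so by irreversibility it entails $p$.

Now substitute $b\vee\neg b$ for $q$, the formula $a\vee(a\to(b\vee\neg b))$ for $p$, and $\bot$ for the other atoms. Then $\neg\neg q$ and $q\to p$ become intuitionistic theorems, and hence so does $\nu$. So does $(p\to q)\to q$: from $p\to q$ we obtain $a\to q$, hence $p$, hence $q$.

Therefore $L$ proves $a\vee(a\to(b\vee\neg b))$. Together with $\neg b\vee\neg\neg b$, this yields $a\vee(a\to b)\vee\neg b$. So $L\supseteq\mathrm{HT}$. ∎

## References

- Alchourrón, C., Gärdenfors, P. and Makinson, D. 1985. On the logic of theory change: Partial meet contraction and revision functions. *Journal of Symbolic Logic* 50(2).
- Booth, R. and Meyer, T. 2006. Admissible and restrained revision. *Journal of Artificial Intelligence Research* 26.
- Boutilier, C. 1996. Iterated revision and minimal change of conditional beliefs. *Journal of Philosophical Logic* 25.
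- Cabalar, P. and Ferraris, P. 2007. Propositional theories are strongly equivalent to logic programs. *Theory and Practice of Logic Programming* 7(6).
- Chagrov, A. and Zakharyaschev, M. 1997. *Modal Logic*. Clarendon Press.
- Darwiche, A. and Pearl, J. 1997. On the logic of iterated belief revision. *Artificial Intelligence* 89.
- de Jongh, D. and Hendriks, L. 2003. Characterization of strongly equivalent logic programs in intermediate logics. *Theory and Practice of Logic Programming* 3(3). arXiv:cs/0206005.
- Delgrande, J., Peppas, P. and Woltran, S. 2018. General belief revision. *Journal of the ACM* 65(5).
- Delgrande, J., Schaub, T., Tompits, H. and Woltran, S. 2013. A model-theoretic approach to belief change in answer set programming. *ACM Transactions on Computational Logic* 14(2).
- Eiter, T., Fink, M., Sabbatini, G. and Tompits, H. 2002. On properties of update sequences based on causal rejection. *Theory and Practice of Logic Programming* 2(6).
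- Eiter, T., Tompits, H. and Woltran, S. 2005. On solution correspondences in answer-set programming. In *Proceedings of IJCAI 2005*.
- Jin, Y. and Thielscher, M. 2007. Iterated belief revision, revised. *Artificial Intelligence* 171.
- Lehmann, D. et al. 1998. A note on Darwiche and Pearl. arXiv:cs/0202024.
- Liberatore, P. 2025. Iterated belief revision: from postulates to abilities. arXiv:2507.02319.
- Lifschitz, V., Pearce, D. and Valverde, A. 2001. Strongly equivalent logic programs. *ACM Transactions on Computational Logic* 2(4).
- Nayak, A. 1994. Iterated belief change based on epistemic entrenchment. *Erkenntnis* 41.
- Schwind, N. and Inoue, K. 2016. Characterization of logic program revision as an extension of propositional revision. *Theory and Practice of Logic Programming* 16(1). arXiv:1506.08919.
- Schwind, N., Konieczny, S. and Pino Pérez, R. 2022. On the representation of Darwiche and Pearl's epistemic states for iterated belief revision. In *Proceedings of KR 2022*.
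- Slota, M. and Leite, J. 2014. The rise and fall of semantic rule updates based on SE-models. *Theory and Practice of Logic Programming* 14(6). arXiv:1306.3884.
- Spohn, W. 1988. Ordinal conditional functions: A dynamic theory of epistemic states. In *Causation in Decision, Belief Change, and Statistics II*. Kluwer.
- Turner, H. 2003. Strong equivalence made easy: nested expressions and weight constraints. *Theory and Practice of Logic Programming* 3(4–5).
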